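# A Short Proof of Convergence for α-Iterative Markovian Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

The Schrödinger Bridge is a dynamic form of entropic optimal transport, used to translate between unpaired datasets. De Bortoli et al. (2024) compute it with α-IMF, a damped version of Iterative Markovian Fitting, and their main theorem states that α-IMF converges for every stepsize α ∈ (0,1]. The existing proof extracts limit points and identifies them through a characterisation of the Schrödinger Bridge. We give a direct proof based on one number, the mutual information between the endpoints of a path given its midpoint. Each iteration lowers the objective by at least α times this number, and the same number controls the optimality gap. A scalar recursion then gives convergence in Kullback–Leibler divergence, assuming only finite second moments and finite entropy. For marginals with bounded support, the convergence is geometric.

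## 1 Introduction

Many learning tasks ask for a stochastic process that carries one distribution to another while moving each sample as little as possible. The Schrödinger Bridge (SB) does so by selecting, among all processes with the prescribed initial and terminal laws, the one closest to Brownian motion (Léonard, 2014). Iterative Markovian Fitting (IMF) approximates it by alternating a Markovian and a reciprocal projection (Peluchetti, 2023; Shi et al., 2023). De Bortoli et al. (2024) take only a fraction α of each IMF step. They call the resulting scheme α-IMF and show that it converges to the SB.

The shortest convergence proof we know is that of Shi et al. (2023), extended to α < 1 by De Bortoli et al. (2024). A Pythagorean identity first shows that the Markov and reciprocal iterates approach each other. Identifying their limit then takes four more ingredients:

- compactness on path space;
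- joint lower semicontinuity of the Kullback–Leibler (KL) divergence;
- closedness of the Markov and reciprocal classes;
- the theorem that a process with the right marginals is the SB if and only if it is Markov and reciprocal.

In this paper, we replace all four by an elementary inequality for the positions at times 0, 1/2 and 1. We take no subsequences and construct no Schrödinger potentials. We do not even use that the SB is Markov. Section 2 recalls the algorithm and three classical facts, each of which is also needed in some form by the earlier proof. Section 3 states the theorem and the two inequalities behind it. Complete proofs are in Appendix B.

**Notation.** A path measure is a probability measure on $\mathrm C([0,1],\mathbb R^d)$, and $(\mathbf X_t)$ is the coordinate process. We write $\mathbb P_t$ for the law of $\mathbf X_t$, $\mathbb P_{0,1}$ for the law of the endpoints, and $\mathbb P_{|0,1}$ for the law of the path given its endpoints. The process $(\mathbf B_t)$ is a standard Brownian motion, $\varepsilon>0$ is fixed, and $q_t(x,\cdot)$ is the density of $\mathcal N(x,\varepsilon t\,\mathrm{Id})$. We set $a_+=\max(a,0)$ and, with $0\log 0=0$,
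$$\Phi(a,b)=a\log(a/b)-a+b\ \ge 0,\qquad a\ge0,\ b>0 .$$

## 2 Schrödinger Bridge and α-IMF

**Setting.** We work throughout under the following assumption on the marginals.

> **(A)** $\pi_0$ and $\pi_1$ are probability measures on $\mathbb R^d$ with finite second moments, and $\pi_1$ has a density $\rho$ with $\int\rho\,|\log\rho|<\infty$.

Let $m=\pi_0\otimes\pi_1$, and let $\mathbb Q$ be the law of $(\mathbf X_0+\sqrt\varepsilon\,\mathbf B_t)_{t\in[0,1]}$ with $\mathbf X_0\sim\pi_0$ independent of $\mathbf B$. The SB is
$$\mathbb P^\star=\operatorname*{argmin}_{\mathbb P\in\mathcal E}\mathrm{KL}(\mathbb P|\mathbb Q),\qquad \mathcal E=\{\mathbb P:\ \mathbb P_0=\pi_0,\ \mathbb P_1=\pi_1,\ \mathrm{KL}(\mathbb P|\mathbb Q)<\infty\}. \tag{1}$$

The "mild assumptions" of De Bortoli et al. (2024, Appendix D.1) include finite second moments and finite entropy for both marginals, so they imply (A). These authors start $\mathbb Q$ from the Lebesgue measure. This adds a constant to the objective and changes neither the bridges nor the minimiser.

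**Reciprocal projection.** Set $\mathrm{proj}_{\mathcal R}(\mathbb P)=\mathbb P_{0,1}\mathbb Q_{|0,1}$, the mixture of Brownian bridges with the endpoints of $\mathbb P$. The convex set of all such mixtures is the reciprocal class $\mathcal R(\mathbb Q)$.

If $\mathbb P\in\mathcal E$, then $\mathbb P_{0,1}\ll\pi_0\otimes\mathrm{Leb}$ and $\rho(\mathbf X_1)>0$ almost surely. Hence $\mathbb P_{0,1}$ has a density $f$ with respect to $m$. The chain rule for KL gives
$$\mathrm{KL}(\mathbb P|\mathbb Q)\ \ge\ \mathrm{KL}(\mathrm{proj}_{\mathcal R}(\mathbb P)|\mathbb Q)=\mathrm{KL}(\mathbb P_{0,1}|\mathbb Q_{0,1})=\int f\log\frac{f\rho}{q_1}\,\mathrm dm, \tag{2}$$
where $\rho$ is evaluated at the second variable. By (A), $\log\rho$ and $\log q_1$ are integrable under every coupling of $\pi_0$ and $\pi_1$. Therefore $f\log f\in\mathrm L^1(m)$. The same formula with $f=1$ shows that $m\,\mathbb Q_{|0,1}\in\mathcal E$.

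**Three classical facts.** Besides standard properties of KL and of Brownian bridges, we use only the following results.

**Fact 1 (Entropy minimisation; Csiszár, 1975, Theorems 2.1 and 2.2).** *Consider a convex set of probability measures, closed in total variation, on which $\mathrm{KL}(\cdot|\mathbb Q)$ is not identically infinite. Then $\mathrm{KL}(\cdot|\mathbb Q)$ has a unique minimiser $\mathbb P^\star$ on this set, and every $\mathbb P$ in the set satisfies*
$$\mathrm{KL}(\mathbb P|\mathbb P^\star)\le\Delta(\mathbb P):=\mathrm{KL}(\mathbb P|\mathbb Q)-\mathrm{KL}(\mathbb P^\star|\mathbb Q).$$

We apply this to the path measures with marginals $\pi_0,\pi_1$, and call $\Delta$ the optimality gap.

The next two facts concern a process $\mathrm d\mathbf X_t=\beta_t\,\mathrm dt+\sqrt\varepsilon\,\mathrm d\mathbf B_t$ on an interval $[a,b]$. It may be defined on any filtered probability space, with $\beta$ adapted and $\mathbb E\int_a^b\|\beta_t\|\,\mathrm dt<\infty$. Let $v_t(x)=\mathbb E[\beta_t\,|\,\mathbf X_t=x]$.

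**Fact 2 (Mimicking; Gyöngy, 1986; Brunick and Shreve, 2013, Corollary 3.7).** *The equation $\mathrm d\tilde{\mathbf X}_t=v_t(\tilde{\mathbf X}_t)\,\mathrm dt+\sqrt\varepsilon\,\mathrm d\mathbf B_t$ has a weak solution such that $\tilde{\mathbf X}_t$ and $\mathbf X_t$ have the same law for every $t$.*

**Fact 3 (Entropy and energy; Föllmer, 1985).** *Let $K$ be the KL divergence of the law of $\mathbf X$ with respect to $\sqrt\varepsilon$-scaled Brownian motion on $[a,b]$ with the same initial law. Then*
$$\frac1{2\varepsilon}\int_a^b\mathbb E\|v_t(\mathbf X_t)\|^2\,\mathrm dt\ \le\ K\ \le\ \frac1{2\varepsilon}\int_a^b\mathbb E\|\beta_t\|^2\,\mathrm dt .$$

After conditioning on $\mathbf X_a$, the upper bound is Proposition 1 of Lehec (2013). When $K<\infty$, Theorem 2 there gives equality for the drift of $\mathbf X$ in its own filtration. That drift is $\mathbb E[\beta_t\,|\,(\mathbf X_s)_{a\le s\le t}]$, so the lower bound follows from Jensen's inequality.

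**Markovian projection.** Let $\Pi\in\mathcal E\cap\mathcal R(\mathbb Q)$. In the filtration enlarged by $\mathbf X_1$, the coordinate process has the Brownian bridge drift $\beta_t=(\mathbf X_1-\mathbf X_t)/(1-t)$. Facts 2 and 3 apply, because
$$\mathbb E\|\beta_t\|\le\mathbb E\|\mathbf X_1-\mathbf X_0\|+\sqrt{\varepsilon d/(1-t)} .$$
We let $\mathrm{proj}_{\mathcal M}(\Pi)$ be the law of a weak solution of
$$\mathrm d\mathbf X_t=v_t(\mathbf X_t)\,\mathrm dt+\sqrt\varepsilon\,\mathrm d\mathbf B_t,\qquad v_t(x)=\frac{\mathbb E_\Pi[\mathbf X_1\,|\,\mathbf X_t=x]-x}{1-t},\qquad \mathbf X_0\sim\pi_0, \tag{3}$$
with the same time marginals as $\Pi$. Such a solution exists by Fact 2, and it is the usual Markovian projection whenever the latter is well defined. Our proof works for any choice of it, so we need no regularity or uniqueness assumption on (3).

**The α-IMF sequence.** For $\alpha\in(0,1]$, De Bortoli et al. (2024) define
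$$\hat{\mathbb P}^0=m\,\mathbb Q_{|0,1},\qquad \mathbb P^n=\mathrm{proj}_{\mathcal M}(\hat{\mathbb P}^n),\qquad \hat{\mathbb P}^{n+1}=(1-\alpha)\hat{\mathbb P}^n+\alpha\,\mathrm{proj}_{\mathcal R}(\mathbb P^n). \tag{4}$$
The case $\alpha=1$ is IMF.

## 3 Convergence through the midpoint

### 3.1 Main result

We measure the tails of the marginals by
$$T(\lambda)=\int(\|x\|^2-\lambda)_+\,\mathrm d(\pi_0+\pi_1)(x).$$
By (A) and dominated convergence, $T(\lambda)\to0$ as $\lambda\to\infty$.

**Theorem 3.1 (Convergence of α-IMF).** *Assume (A) and let $\alpha\in(0,1]$. The sequence (4) is defined for all $n$, and*
$$\lim_{n\to\infty}\mathrm{KL}(\mathbb P^n|\mathbb P^\star)=\lim_{n\to\infty}\mathrm{KL}(\hat{\mathbb P}^n|\mathbb P^\star)=0 .$$
*More precisely, there is $C>0$, depending only on $d$, $\varepsilon$ and the second moments of $\pi_0,\pi_1$, such that for all $n\in\mathbb N$ and $\lambda\ge1$ both divergences are at most*
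$$(1-\alpha e^{-C\lambda})^n\,\Delta(\hat{\mathbb P}^0)+C\,T(\lambda). \tag{5}$$

By Pinsker's inequality, $\mathbb P^n\to\mathbb P^\star$ in total variation. In particular the convergence holds weakly, which is the theorem of De Bortoli et al. (2024). If both marginals have bounded support, then $T(\lambda)=0$ for large $\lambda$ and (5) is a geometric rate.

### 3.2 Two inequalities for the midpoint information

Fix $\Pi\in\mathcal E\cap\mathcal R(\mathbb Q)$ with $\Pi_{0,1}=fm$, and write $(X,Z,Y)=(\mathbf X_0,\mathbf X_{1/2},\mathbf X_1)$. Expectations are taken under $\Pi$. Given $(X,Y)=(x,y)$, the midpoint $Z$ has law $\mathcal N(\tfrac{x+y}2,\tfrac\varepsilon4\mathrm{Id})$, with density
$$k(z|x,y)=\frac{q_{1/2}(x,z)\,q_{1/2}(z,y)}{q_1(x,y)} .$$
The density of $Z$ given $X$, its density given $Y$, and its marginal density are
$$p_0(z|x)=\mathbb E[k(z|X,Y)\,|\,X=x],\qquad p_1(z|y)=\mathbb E[k(z|X,Y)\,|\,Y=y],\qquad p(z)=\mathbb E[k(z|X,Y)].$$
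We define
$$r_z(x,y)=\frac{p_0(z|x)\,p_1(z|y)}{p(z)\,k(z|x,y)},\qquad I(\Pi)=\mathbb E\Big[\log\frac{f(X,Y)}{r_Z(X,Y)}\Big].$$
The number $I(\Pi)$ is the mutual information of $X$ and $Y$ given $Z$.

Two identities follow from the definitions. First, $fk$ and $r_zk$ are both probability densities with respect to $\mathrm dm\,\mathrm dz$, so
$$I(\Pi)=\iint\Phi(f,r_z)\,k(z|\cdot)\,\mathrm dz\,\mathrm dm\ \ge0. \tag{6}$$
Second, the formula for $k$ gives
$$\log\frac{r_z(x,y)\,\rho(y)}{q_1(x,y)}=\log\frac{p_0(z|x)}{q_{1/2}(x,z)}+\log\frac{p_1(z|y)\,\rho(y)}{p(z)\,q_{1/2}(z,y)} . \tag{7}$$

We use (7) twice. Averaged under $\Pi$, its two terms are the entropies of the two halves of the path. This yields our first inequality.

**Proposition 3.2 (Descent).** *For every $\Pi\in\mathcal E\cap\mathcal R(\mathbb Q)$, we have $\mathrm{proj}_{\mathcal M}(\Pi)\in\mathcal E$ and*
$$\Delta(\mathrm{proj}_{\mathcal M}(\Pi))\le\Delta(\Pi)-I(\Pi).$$

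For fixed $z$, the right-hand side of (7) is a function of $x$ plus a function of $y$. It therefore has the same integral under $\Pi_{0,1}$ and $\mathbb P^\star_{0,1}$. This yields our second inequality.

**Proposition 3.3 (Gap bound).** *There is $C>0$, depending only on $d$, $\varepsilon$ and the second moments of $\pi_0,\pi_1$, such that for every $\Pi\in\mathcal E\cap\mathcal R(\mathbb Q)$ and $\lambda\ge1$,*
$$\Delta(\Pi)\le e^{C\lambda}I(\Pi)+C\,T(\lambda).$$

The mechanism is easiest to see for bounded supports. The equality of the two integrals gives $\Delta(\Pi)\le\int\Phi(f,r_z)\,\mathrm dm$ for every $z$. For $z$ in the unit cube, $k$ is bounded below by some $\kappa>0$, so (6) gives $\kappa\,\Delta(\Pi)\le I(\Pi)$. In general, the term $T(\lambda)$ pays for the endpoints at which $k$ is small.

Together with the convexity of KL, the two propositions give a linear recursive bound on $\Delta(\hat{\mathbb P}^n)$. Iterating it gives (5).

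## 4 Related work

**Convergence of IMF.** Convergence for $\alpha=1$ is due to Peluchetti (2023, Theorem 2) and Shi et al. (2023, Theorem 8); see Tang (2026) for a recent exposition. The use of KL as a Lyapunov function comes from these works. The use of convexity to handle $\alpha<1$ comes from De Bortoli et al. (2024). Proposition 3.2 plays the role of their Pythagorean identity. It rests on the known principle that making past and future conditionally independent at one time lowers the entropy (Léonard, 2014; Athreya et al., 2023).

One of the steps we avoid is delicate, because the Markov property is not preserved by weak limits in general. For a random sign $\xi$, the processes $\xi((t-\frac12)^2+\frac1n)$ are Markov and their limit is not. A compactness proof therefore needs an additional argument at that point.

**A single intermediate time.** Gushchin et al. (2024) showed that a discrete-time process which is both Markov and reciprocal solves the static SB problem, even with only one intermediate time. See also Ksenofontov and Korotin (2025), and Léonard et al. (2014) for the underlying factorisation. This is the closest precursor of Proposition 3.3, which can be read as a quantitative form of it. Testing against a function of $x$ plus a function of $y$ is weak duality for entropic transport (see Nutz, 2022). The lower bound on $k$ is a Doeblin minorisation, a tool that Kholkin et al. (2024) apply to the marginals of a related scheme.

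**Rates.** Sokolov and Korotin (2025) prove a geometric rate for discrete-time IMF on a finite state space. They also compare the decrease in one step with the optimality gap, using a lower bound on the bridge and finite-dimensional strong convexity. Gentiloni Silveri et al. (2025) prove geometric rates for IMF with strongly or weakly log-concave marginals and a sufficiently long time horizon. Neither result covers all marginals satisfying (A).

## 5 Discussion

We have derived the convergence of α-IMF from two inequalities, both consequences of the splitting (7). The argument needs no structure theory for the SB, and it gives convergence in KL with an error bound.

The factor $e^{-C\lambda}$ is very small in high dimension or for small $\varepsilon$, so (5) should not be read as a practical iteration count. Like the original theorem, our result concerns exact projections. It does not address the approximation and optimisation errors of a neural implementation.

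## A Appendix organisation

Appendix B.1 bounds the midpoint densities, which justifies all the integrals we use. Propositions 3.2 and 3.3 are proved in Appendices B.2 and B.3, and Theorem 3.1 in Appendix B.4. We keep the notation of Section 3.2.

## B Theoretical results

### B.1 Midpoint densities

Define
$$V(x,y)=\tfrac14\Big(\|x\|^2+\|y\|^2+\mathbb E[\|Y\|^2\,|\,X=x]+\mathbb E[\|X\|^2\,|\,Y=y]\Big).$$

**Lemma B.1 (Quadratic bounds).** *There is $C_0>0$, depending only on $d$, $\varepsilon$ and the second moments of $\pi_0,\pi_1$, such that for $m$-almost every $(x,y)$ and every $z$,*
$$|\log k(z|x,y)|+|\log p_0(z|x)|+|\log p_1(z|y)|+|\log p(z)|\le C_0\big(1+\|z\|^2+V(x,y)\big). \tag{8}$$
*Moreover, for every coupling $\gamma$ of $\pi_0,\pi_1$ and every $\lambda\ge0$,*
$$\int(V-\lambda)_+\,\mathrm d\gamma\le T(\lambda)/2. \tag{9}$$

*Proof.* We have $k(z|x,y)=k_0\exp(-\frac2\varepsilon\|z-\frac{x+y}2\|^2)$, where $k_0$ depends only on $d$ and $\varepsilon$. For any σ-field $\mathcal G$, Jensen's inequality gives
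$$0\le\log\frac{k_0}{\mathbb E[k(z|X,Y)\,|\,\mathcal G]}\le\frac2\varepsilon\Big(2\|z\|^2+\mathbb E\big[\|X\|^2+\|Y\|^2\,\big|\,\mathcal G\big]\Big).$$
Taking for $\mathcal G$ the fields $\sigma(X,Y)$, $\sigma(X)$, $\sigma(Y)$ and the trivial one proves (8).

By convexity, $(V-\lambda)_+$ is at most the average of $(W-\lambda)_+$ over the four terms $W$ that define $V$. Each $W$ depends on one variable only, so it has the same law under $\gamma$ as under $\Pi_{0,1}$. Jensen's inequality removes the two conditional expectations and gives (9). ∎

By (9) with $\lambda=0$, $V$ is integrable under every coupling. The right-hand side of (8) also bounds $|\log r_z|$. Hence $I(\Pi)$ is finite and both terms of (7) are integrable under $\Pi$. For fixed $z$, they are also integrable under any coupling that has a density with respect to $m$.

### B.2 Descent

*Proof of Proposition 3.2.* Let $K_1$ and $K_2$ be the divergences of Fact 3 for the restrictions of $\Pi$ to $[0,\frac12]$ and $[\frac12,1]$. Given $(X,Z,Y)$, the two halves of the path are Brownian bridges from $X$ to $Z$ and from $Z$ to $Y$. By the chain rule, each $K_i$ is therefore the divergence between the corresponding endpoint laws:
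$$K_1=\mathbb E\Big[\log\frac{p_0(Z|X)}{q_{1/2}(X,Z)}\Big],\qquad K_2=\mathbb E\Big[\log\frac{p_1(Z|Y)\,\rho(Y)}{p(Z)\,q_{1/2}(Z,Y)}\Big].$$
By (7) and (2),
$$K_1+K_2=\mathbb E\Big[\log\frac{r_Z\,\rho}{q_1}\Big]=\mathrm{KL}(\Pi|\mathbb Q)-I(\Pi).$$

Let $\mathbb M=\mathrm{proj}_{\mathcal M}(\Pi)$. We use in turn the upper bound of Fact 3 for $\mathbb M$, the equality $\mathbb M_t=\Pi_t$, and the lower bound of Fact 3 for each half of $\Pi$:
$$\mathrm{KL}(\mathbb M|\mathbb Q)\le\frac1{2\varepsilon}\int_0^1\mathbb E_{\mathbb M}\|v_t(\mathbf X_t)\|^2\,\mathrm dt=\frac1{2\varepsilon}\int_0^1\mathbb E_{\Pi}\|v_t(\mathbf X_t)\|^2\,\mathrm dt\le K_1+K_2 .$$
Thus $\mathbb M\in\mathcal E$, and subtracting $\mathrm{KL}(\mathbb P^\star|\mathbb Q)$ concludes the proof. ∎

### B.3 Gap bound

*Proof of Proposition 3.3.* Write $\mathbb P^\star_{0,1}=gm$ and set
$$G_z=\Phi(f,r_z)-\Phi(g,r_z)=f\log f-g\log g-(f-g)(1+\log r_z).$$
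The couplings $fm$ and $gm$ have the same marginals, so (7) gives $\int(f-g)\log(r_z\rho/q_1)\,\mathrm dm=0$ for every $z$. Combining this with (2) and $\int(f-g)\,\mathrm dm=0$, we get
$$\Delta(\Pi)\le\int\Big(f\log\frac{f\rho}{q_1}-g\log\frac{g\rho}{q_1}\Big)\mathrm dm=\int G_z\,\mathrm dm\qquad\text{for every }z.$$
Define two functions of $(x,y)$,
$$\bar G=\int_{[0,1]^d}G_z\,\mathrm dz,\qquad D=\int_{\mathbb R^d}\Phi(f,r_z)\,k(z|\cdot)\,\mathrm dz\ \ge0.$$
Lemma B.1 justifies Fubini's theorem, so $\Delta(\Pi)\le\int\bar G\,\mathrm dm$. By (6), $I(\Pi)=\int D\,\mathrm dm$.

Let $C=3C_0(4+d+d\varepsilon)$. We claim that, $m$-almost everywhere,
$$\bar G\le e^{C\lambda}D+C\,(f+g)(V-\lambda)_+ . \tag{10}$$
Integrating (10) against $m$ and applying (9) to $fm$ and $gm$ proves the proposition. It remains to check (10).

*Case $V\le2\lambda$.* For $z\in[0,1]^d$, (8) gives $k(z|x,y)\ge e^{-C_0(1+d+2\lambda)}\ge e^{-C\lambda}$. Since $G_z\le\Phi(f,r_z)$ and $\Phi\ge0$, we obtain $\bar G\le e^{C\lambda}D$.

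*Case $V>2\lambda$.* For all $z$ and $z'$,
$$G_z=G_{z'}+(f-g)(\log r_{z'}-\log r_z)\le\Phi(f,r_{z'})+(f+g)\big(|\log r_z|+|\log r_{z'}|\big).$$
Average over $z$ uniform on $[0,1]^d$ and over $z'\sim k(\cdot|x,y)$. Here $\|z\|^2\le d$, and the mean of $\|z'\|^2$ is $\frac14\|x+y\|^2+\frac14d\varepsilon\le2V+d\varepsilon$. By (8),
$$\bar G\le D+C_0(2+d+d\varepsilon+4V)(f+g)\le D+\tfrac C3(1+V)(f+g).$$
Finally, $V>2\lambda$ and $\lambda\ge1$ imply $1+V\le3(V-\lambda)$. This gives (10). ∎

### B.4 Convergence of α-IMF

*Proof of Theorem 3.1.* The set $\mathcal E\cap\mathcal R(\mathbb Q)$ is convex and contains $\hat{\mathbb P}^0$. If it contains $\hat{\mathbb P}^n$, then it contains $\mathrm{proj}_{\mathcal R}(\mathbb P^n)$ by Proposition 3.2 and (2), and hence it contains $\hat{\mathbb P}^{n+1}$. So (4) is defined for all $n$.

Let $\Delta_n=\Delta(\hat{\mathbb P}^n)$ and fix $\lambda\ge1$. We apply the convexity of KL together with (2), then Proposition 3.2, then Proposition 3.3:
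$$\Delta_{n+1}\le(1-\alpha)\Delta_n+\alpha\,\Delta(\mathbb P^n)\le\Delta_n-\alpha\,I(\hat{\mathbb P}^n)\le\Delta_n-\alpha e^{-C\lambda}\big(\Delta_n-C\,T(\lambda)\big).$$
Equivalently,
$$\Delta_{n+1}-C\,T(\lambda)\le(1-\alpha e^{-C\lambda})\big(\Delta_n-C\,T(\lambda)\big).$$
By induction, $\Delta_n$ is at most (5).

By Fact 1, $\mathrm{KL}(\hat{\mathbb P}^n|\mathbb P^\star)\le\Delta_n$. By Fact 1, Proposition 3.2 and (6), $\mathrm{KL}(\mathbb P^n|\mathbb P^\star)\le\Delta(\mathbb P^n)\le\Delta_n$. Letting $n\to\infty$ and then $\lambda\to\infty$ in (5) shows that both divergences tend to zero. ∎
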